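# The restricted shortest path approximation scheme from a single square-root step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lorenz and Raz showed that the restricted shortest path problem, on any graph with non-negative costs and delays, can be approximated within a factor $1+\varepsilon$ in $O(mn(\log\log n+1/\varepsilon))$ arithmetic operations, with the delay bound met exactly. We give a shorter proof of this theorem. Earlier proofs search for lower and upper bounds on the optimum with an approximate test, and then compute the path in a separate phase. We replace the test, the search and the final phase by one step, which turns a $\sigma^2$-approximate path into a $\sigma$-approximate path for any $\sigma>1$. Repeating this step, starting from the usual bottleneck path, gives both terms of the bound.

## 1. Introduction

In the restricted shortest path problem every edge of a graph has a cost and a delay, and one seeks a cheapest path from $s$ to $t$ whose delay is at most $T$. The problem is NP-hard. Warburton [10] and Hassin [5] gave approximation schemes for acyclic graphs. Lorenz and Raz [9] obtained the time bound $O(mn(\log\log n+1/\varepsilon))$ for all graphs with $n$ nodes and $m$ edges, zero costs included.

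Ergun et al. [4] later reached $O(mn/\varepsilon)$ for acyclic graphs, and Xue et al. [11] reached $O(mn(\log\log\log n+1/\varepsilon))$ for all graphs by adding a further search phase. Holzmüller [6] simplified both results. His paper also contains the most compact earlier proof of the Lorenz–Raz theorem that we know. The faster algorithms of [1,2] may exceed the delay bound by a factor $1+\varepsilon$, so they do not imply the theorem.

The schemes in [4,6,9,11] round the costs and run a dynamic program. The right rounding unit depends on the unknown optimum, and most of their analysis goes into estimating that optimum to within a constant factor before the path is computed.

Our contribution is to show that no separate estimation phase is needed. We keep one feasible path and take the rounding unit from its cost. Suppose the path is within a factor $\sigma^2$ of the optimum. Then either it is already within a factor $\sigma$, or its cost is so large that a short dynamic program finds such a path. We never need to learn which case holds, since we can keep the cheaper path. The same argument serves for $\sigma$ near $n$ and for $\sigma$ near 1, so the proof reduces to one lemma, a geometric sum and the choice of a first path.

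Several ingredients are inherited. The dynamic program is classical [5,8]. The upward rounding and the bottleneck argument for the first path are those of [9]. Taking a rounding unit from a rough solution goes back to Ibarra and Kim [7]. Taking square roots of a ratio is what drives Hassin's search [5], and Ergun et al. [4] already let the precision depend on the current ratio. What is new here is the single step that does the work of both phases.

Section 2 fixes the notation and recalls the results of [9]. Section 3 contains the proof.

## 2. Problem definition and the results of Lorenz and Raz

**Definition 1.** An instance consists of a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, a cost $c_e\ge0$ and a delay $d_e\ge0$ for each edge $e$, distinct nodes $s,t$, and a bound $T\ge0$. A *$T$-path* is a path from $s$ to $t$ of total delay at most $T$. We write $c(p)$ for the cost of a path $p$, and $c^*$ for the least cost of a $T$-path. A path $p$ is *$\sigma$-approximate* if it is a $T$-path and $c(p)\le\sigma c^*$.

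Paths may repeat nodes. Removing a cycle increases neither cost nor delay, so when a $T$-path exists we can fix an optimal one, $p^*$, with fewer than $n$ edges. An undirected edge is treated as two directed edges. We discard the nodes that cannot be reached from $s$, so that $m\ge n-1$.

As in [9], arithmetic operations, comparisons and taking integer parts have unit cost. Logarithms are binary, and $\log\log x$ is read as 1 when $x<4$.

The two main results of [9] are the following. We reprove both and use neither.

**Theorem 1** (Lorenz and Raz [9, Theorem 3])**.** *If numbers $0<LB\le c^*\le UB$ are supplied, a $(1+\varepsilon)$-approximate path can be computed in time $O(mn(\log\log(UB/LB)+1/\varepsilon))$.*

**Theorem 2** (Lorenz and Raz [9, Theorem 4])**.** *If a $T$-path exists, a $(1+\varepsilon)$-approximate path can be computed in time $O(mn(\log\log n+1/\varepsilon))$.*

The proof in [9] builds an approximate test from the dynamic program and justifies each of its answers. It then runs a binary search that maintains a lower bound and an approximate upper bound, and ends with a run of different precision. The version in [6, Section 3.2] searches the rounding units with a three-outcome test. It shows that a suitable unit exists, converts the rounded optimum back into bounds on $c^*$, and again analyzes a final run.

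## 3. Main results

Fig. 1 shows the step. It takes a $T$-path $p$ and a number $\sigma>1$. The minimum of an empty set is $\infty$.

> **Step**$(p,\sigma)$
>
> 1. if $c(p)=0$ then return $p$
> 2. $S\leftarrow\dfrac{(\sigma-1)\,c(p)}{\sigma^2 n}$
> 3. $w_e\leftarrow\lfloor c_e/S\rfloor+1$ for all $e\in E$
> 4. for $i=0,1,\dots,\lfloor 2n+n/(\sigma-1)\rfloor$
> 5. $\quad D(s,i)\leftarrow0$
> 6. $\quad D(v,i)\leftarrow\min\{D(u,i-w_e)+d_e : e=(u,v)\in E,\ w_e\le i\}$ for all $v\ne s$
> 7. $\quad$ if $D(t,i)\le T$ then
> 8. $\qquad$ trace back a path $q$ attaining $D(t,i)$, and return the cheaper of $p$ and $q$
> 9. return $p$

Fig. 1. The square-root step.

Call $w(q)=\sum_{e\in q}w_e$ the *weight* of a path $q$. Since $w_e\ge1$, line 6 reads only entries with a smaller second index, even if $G$ has cycles of cost zero. By induction on $i$, splitting off the last edge of a path, $D(v,i)$ is the least delay of a path from $s$ to $v$ of weight at most $i$.

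**Lemma 1.** *If $\sigma>1$ and $p$ is $\sigma^2$-approximate, then* Step$(p,\sigma)$ *returns a $\sigma$-approximate path.*

**Proof.** The output is a $T$-path of cost at most $c(p)$, so we are done if $c(p)\le\sigma c^*$. Otherwise $\sigma c^*<c(p)\le\sigma^2c^*$. Multiplying by $(\sigma-1)/\sigma^2$ gives

$$\frac{\sigma-1}{\sigma}\,c^*<nS\le(\sigma-1)\,c^*. \tag{1}$$

By line 3 and the left inequality of (1),

$$w(p^*)\le\frac{c^*}{S}+n<\frac{n\sigma}{\sigma-1}+n=2n+\frac{n}{\sigma-1}.$$

The integer $w(p^*)$ is therefore in the range of the loop, and line 8 is reached at some $i\le w(p^*)$. By line 3 and the right inequality of (1), the path $q$ found there satisfies

$$c(q)\le S\,w(q)\le S\,w(p^*)\le c^*+nS\le\sigma c^*.\qquad\square$$

**Complexity.** Each value of $i$ takes $O(m)$ time, and the path traced in line 8 has at most $i$ edges. Hence Step$(p,\sigma)$ takes time

$$O\!\left(mn\left(1+\frac1{\sigma-1}\right)\right). \tag{2}$$

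Now suppose that a $\rho$-approximate path $p_0$ is given. The recursion in Fig. 2 improves it to any desired ratio $\sigma>1$.

> **Approx**$(\sigma)$
>
> 1. if $\sigma\ge\rho$ then return $p_0$
> 2. return Step(Approx$(\sigma^2)$, $\sigma$)

Fig. 2. The approximation scheme.

**Theorem 3.** *Given $\varepsilon>0$, $\rho\ge1$ and a $\rho$-approximate path $p_0$, the call* Approx$(1+\varepsilon)$ *returns a $(1+\varepsilon)$-approximate path in time $O(mn(\log\log\rho+1/\varepsilon))$.*

**Proof.** The recursion executes one step for each of the finitely many numbers $\sigma_j=(1+\varepsilon)^{2^j}$, $j\ge0$, that are smaller than $\rho$. Correctness follows from Lemma 1 by induction, starting at the innermost call.

By Bernoulli's inequality, $\sigma_j-1\ge2^j\varepsilon$. So by (2) a step with $\sigma_j<2$ takes time $O(mn/(2^j\varepsilon))$, and these times sum to $O(mn/\varepsilon)$. A step with $\sigma_j\ge2$ takes time $O(mn)$. There are at most $1+\log\log\rho$ such steps, because for them $\log\sigma_j$ lies in $[1,\log\rho)$ and doubles with each increase of $j$. $\square$

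It remains to supply $p_0$. We take a $T$-path whose most expensive edge is as cheap as possible. This is the bottleneck argument of [9], which we include for completeness.

**Claim 1.** *In time $O(mn)$ one can find an $n$-approximate path or determine that there is no $T$-path.*

**Proof.** One run of Dijkstra's algorithm on the delays decides whether a given set of edges contains a $T$-path, and finds a simple one if so. Apply it first to $E$. If a $T$-path exists, sort the edges by increasing cost, and find by bisection the shortest prefix of the list that contains one. Let $p_0$ be a simple $T$-path in this prefix, and let $b$ be the cost of the last edge of the prefix.

No shorter prefix contains $p^*$, so $p^*$ has an edge of cost at least $b$. Thus $c(p_0)\le nb\le nc^*$. For $m\le n^2$, the sorting and the $O(\log m)$ runs take time $O(m\log^2n)=O(mn)$.[^1] $\square$

**Theorem 4.** *For every instance with non-negative costs and delays, and every $\varepsilon>0$, one can deterministically find a $(1+\varepsilon)$-approximate path, or determine that there is no $T$-path, in time*

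$$O(mn(\log\log n+1/\varepsilon)).$$

**Proof.** Apply Claim 1, and then Theorem 3 with $\rho=n$. $\square$

This proves Theorem 2. To obtain Theorem 1, replace $\varepsilon$ by $\min\{\varepsilon,1\}$ and add an edge from $s$ to $t$ with delay 0 and cost $3UB$. The optimum does not change. Apply Theorem 3 with this edge as $p_0$ and with $\rho=3UB/LB$. The output costs at most $2c^*<3UB$, so it avoids the added edge.

[^1]: The case $m>n^2$ arises only with parallel edges. In that case run the same bisection without sorting, splitting the undecided edges at their median by linear-time selection [3], with ties broken by index. Each probe either discards the upper half or admits the lower half for good. Among the admitted edges, keep only one of least delay for each ordered pair of nodes; this changes no answer. A probe with $k$ undecided edges takes time $O(k+n^2)$ with the array version of Dijkstra's algorithm. The total is $O(m+n^2\log m)=O(mn)$.

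## 4. Discussion

The two terms of the Lorenz–Raz bound come from the same step: $\log\log n$ counts the steps with $\sigma\ge2$, and $1/\varepsilon$ is the geometric sum over the others. The sequence of ratios depends only on $n$ and $\varepsilon$, and a path is all that passes from one step to the next.

Exact squaring lengthens the numbers $\sigma_j$, but it is only a notational convenience. One may round $\varepsilon$ down to a power of two and let Approx$(1+\delta)$ call Approx$(1+\max\{2\delta,\delta^2\})$. Lemma 1 still applies, since the new argument is at most $(1+\delta)^2$. Every $\delta$ is then a power of two, which doubles until it reaches 2 and is squared from there on. Summing (2) gives the same time bound.

We have simplified the proof and have not improved the bound, which remains weaker than that of [6,11]. Holzmüller [6] asks whether $O(mn/\varepsilon)$ time is possible on all graphs for $\varepsilon\le1$. The steps with $\sigma<2$ already fit within that time, so the question concerns only the steps with large $\sigma$.
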